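# Dual Averaging With Dual Monotonicity: An Exact Domain Condition and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao recently proposed a dual averaging method with dual monotonicity for $\min_x f(\mathsf Ax)+h(x)$, where $f$ is convex and Lipschitz and the prox-function $h$ is strongly convex on compact convex subsets of its domain. The method has an $O(1/k)$ primal-dual rate if $\operatorname{dom}h^*$ is open. We determine how far this last assumption can be weakened. We start the method at a point where it is defined, and reject trial points whose sub-problem has no solution.

Within this class of prox-functions, the method converges on all problems with a given conjugate domain $K$ if and only if $K$ contains none of its corners, that is, no point with more than one supporting hyperplane. Without such corners, the rate remains $O(1/k)$. With one, there is a problem with a $C^\infty$ prox-function and a unique primal solution on which the primal values tend to $+\infty$ and the dual values stay away from the optimum. For $h(x)=\sum_{i=1}^n\phi(x_i)$ with $n\ge5$, this failure occurs for *every* $\phi$ in the class whose conjugate domain is not open. Both negative results hold for all step-sizes that decrease to zero and whose reciprocals have bounded increments. Finally, a three-dimensional example shows that exact line search can fail in the same way.

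## 1 Introduction

Dual averaging (DA) [2] averages subgradients in the dual space and maps the average back through a prox-function. We study it on the pair of problems

$$P_*:=\min_{x\in\mathbb R^n}\{P(x):=f(\mathsf Ax)+h(x)\},\tag{P}$$

$$D_*:=\min_{y\in\mathbb R^m}\{D(y):=h^*(-\mathsf A^*y)+f^*(y)\}.\tag{D}$$

Here $\mathsf A$ is linear, and

- $f:\mathbb R^m\to\mathbb R$ is convex and Lipschitz, and is accessed through its subgradients;
- $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and is accessed through the sub-problem

$$\min_x\ \langle s,\mathsf Ax\rangle+h(x).\tag{1.1}$$

For strongly convex $h$, the rate $O(1/k)$ is due to Bach [3] and Grigas [4]. Zhao [1] requires strong convexity only on compact convex subsets of $\operatorname{dom}h$. To handle arbitrary $f$ and $\mathsf A$, that paper introduces the following method, with $\tau_k=2/(k+2)$.

> **Algorithm 1** (DA with dual monotonicity [1, Algorithm 2])
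>
> **Input:** step-sizes $\{\tau_k\}_{k\ge0}$ and an *admissible* point $s^0$, namely a point of $\operatorname{dom}f^*$ for which (1.1) has a solution.
>
> **At iteration $k\ge0$:**
>
> 1. Let $x^k$ solve (1.1) with $s=s^k$, and let $g^k\in\partial f(\mathsf Ax^k)$. After an idle iteration, reuse the previous pair.
> 2. Form the trial point $\hat s^k:=(1-\tau_k)s^k+\tau_kg^k$.
> 3. If $D(\hat s^k)<D(s^k)$ and (1.1) has a solution for $s=\hat s^k$, set $s^{k+1}:=\hat s^k$ (an *active* iteration). Otherwise set $s^{k+1}:=s^k$ (an *idle* iteration).

We have added the solvability test in Step 3 so that the method is always defined. This test is redundant when $\operatorname{dom}h^*$ is open, and our counterexamples do not depend on it.

By [1, Theorem 4.1], the primal-dual gap of Algorithm 1 is $O(1/k)$ if $\operatorname{dom}h^*$ is open. Three of the five prox-functions in [1, Example 2.1] have this property. The other two, $\sum_ie^{x_i}$ and $\sum_ix_i^{-p}$, do not. We therefore ask:

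*Is the open domain needed by the method, or only by its analysis?*

One may expect the latter. Whether or not the domain is open, $\nabla h^*$ blows up at its boundary, and dual solutions correspond to points of its interior (see Section 2). Nevertheless, consider

$$\begin{gathered}h(x)=e^{x_1}+e^{x_2}+e^{x_3},\qquad \mathsf A=-I,\\ f(z)=\max\Big\{|z_1-z_2|+F(\min\{z_1,z_2\}),\ \frac{z_1+z_2}4\Big\}+\max\{z_3,0\},\end{gathered}\tag{1.2}$$

where $F(t)=2e^{-t/2}$ for $t\ge0$ and $F(t)=2-t$ for $t<0$. Since $F$ is convex, decreasing and Lipschitz, $f$ is convex and Lipschitz. The primal problem has a unique solution. Yet with $\tau_k=2/(k+2)$, there is an open set of starting points from which Algorithm 1 makes infinitely many active iterations and

$$P(x^k)\to+\infty,\qquad D(s^k)-D_*>1\quad\text{for all }k\ge0.\tag{1.3}$$

The cause is the waiting rule. The method waits until its step is barely feasible, and so it lands very close to the boundary of $\operatorname{dom}h^*$. Near a corner, it can bounce from side to side and run into the corner. If the corner belongs to the domain, then $h^*$ may remain bounded along the way, and dual monotonicity need not stop this motion.

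### 1.1 Main Contributions

Throughout, $h$ is strongly convex on compact convex subsets of its domain. In (1) and (2), the step-sizes decrease to zero and $1/\tau_k$ has bounded increments.

1. We find the weakest condition on $\operatorname{dom}h^*$ that guarantees convergence of Algorithm 1: this set must contain none of its corners (Theorem 3.1). Under this condition, $\tau_k=2/(k+2)$ still gives the rate $O(1/k)$. Every conjugate domain that violates it admits a counterexample in which $h$ is $C^\infty$ with positive definite Hessian and $f$ is a maximum of three linear functions.
2. For $h(x)=\sum_{i=1}^n\phi(x_i)$ with $n\ge5$, we prove a converse to the convergence theorem of [1] for each individual $h$. Algorithm 1 converges for all $f$, $\mathsf A$ and admissible $s^0$ if and only if $\operatorname{dom}h^*$ is open (Theorem 4.1). Example (1.2) shows that failure need not be confined to isolated starting points (Proposition 4.1).
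3. We show that replacing Steps 2 and 3 with exact line search does not remove the phenomenon (Theorem 5.1). In dual terms, the Frank-Wolfe method with exact line search can converge to a non-optimal point for a Legendre function that is $C^\infty$ on the interior of its domain.

### 1.2 Notations

All norms are Euclidean, and inequalities between vectors are entry-wise. We write $e_i$ for the coordinate vectors, $e$ for the all-ones vector, and $\sigma_U$ for the support function of $U$.

For a convex set $K$ with nonempty interior and $u\in\operatorname{cl}K$, let $N_K(u)$ be the normal cone. We call $u$ a **corner** of $K$ if $N_K(u)$ contains two linearly independent vectors. A corner need not belong to $K$.

A function is **regular** if it is $C^\infty$ on $\mathbb R^n$ and its Hessian is everywhere positive definite. For a run of Algorithm 1, we put

$$u^k:=-\mathsf A^*s^k,\qquad \hat u^k:=-\mathsf A^*\hat s^k,\qquad v^k:=-\mathsf A^*g^k,\qquad G_k:=\min_{i\le k}P(x^i)+D(s^k).$$

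## 2 Assumptions and Their Implications

The first assumption is [1, Assumption 2.1]. Every regular function satisfies it.

**Assumption 2.1.** The proper closed convex function $h$ is strongly convex on each nonempty compact convex subset of $\operatorname{dom}h$.

**Assumption 2.2.** The sequence $\{\tau_k\}\subseteq(0,1]$ is nonincreasing and tends to $0$, and $1/\tau_{k+1}-1/\tau_k\le B$ for some $B>0$ and all $k$.

Assumption 2.2 covers $2/(k+2)$, and more generally $\min\{1,c(k+k_0)^{-a}\}$ with $c,k_0>0$ and $0<a\le1$. It implies $\sum_k\tau_k=+\infty$.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $K:=\operatorname{dom}h^*$.*

*(a) The set $\operatorname{int}K$ is nonempty, $h^*$ is differentiable on it, and $\nabla h^*$ is Lipschitz on each of its compact convex subsets.*

*(b) Problem (1.1) has a solution if and only if $u:=-\mathsf A^*s\in\operatorname{int}K$. The solution is then $\nabla h^*(u)$.*

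*(c) If $u_i\in\operatorname{int}K$ and $u_i\to\bar u\in\operatorname{bd}K$, then $x_i:=\nabla h^*(u_i)$ satisfies $\|x_i\|\to\infty$, and all cluster points of $x_i/\|x_i\|$ lie in $N_K(\bar u)$.*

*Proof.* Part (a) is [1, Lemmas 2.1 and 4.2].

The solution set of (1.1) is $\partial h^*(u)$. By Assumption 2.1, $\partial h^*$ has at most one element at any point. A subdifferential is nonempty and bounded exactly at interior points of the domain [5, Theorem 23.4]. This proves (b).

In (c), a bounded subsequence of $\{x_i\}$ would give an element of $\partial h^*(\bar u)$, which is empty. For $w\in K$ we have $\langle x_i,w-u_i\rangle\le h^*(w)-h^*(u_i)$, and the right side is bounded above. Divide by $\|x_i\|$ and pass to the limit. ∎

We say that a run **converges** if $G_k\to0$, and that it **jams** if $\|x^k\|\to\infty$. The next lemma shows that jamming is a failure on both the primal and the dual side.

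**Lemma 2.2.** *Let Assumption 2.1 hold. Let $\{s^k\}$ be admissible points with $D(s^k)$ nonincreasing, and let $x^k=\nabla h^*(u^k)$. Then (P) has a unique solution. If $\|x^k\|\to\infty$, then $P(x^k)\to+\infty$ and $\inf_kD(s^k)>D_*$.*

*Proof.* The function $h^*$ is bounded on a ball of some radius $\rho>0$ around $u^0$. The Fenchel-Young inequality therefore gives, for a constant $C$,

$$P(x)\ge h(x)-\langle u^0,x\rangle-f^*(s^0)\ge\rho\|x\|-C.$$

Thus $P$ is coercive and has a minimizer $x^*$, which is unique by Assumption 2.1. Since $f$ is finite, $P_*=-D_*$ by [5, Corollary 31.2.1]. Hence

$$D(s^k)-D_*=D(s^k)+P(x^*)\ge h^*(u^k)+h(x^*)-\langle u^k,x^*\rangle.$$

The sequence $\{u^k\}$ is bounded because $f$ is Lipschitz. If $D(s^k)\to D_*$, then any of its cluster points $\bar u$ satisfies $x^*\in\partial h^*(\bar u)$. So $\bar u\in\operatorname{int}K$, and a subsequence of $\{x^k\}$ tends to $x^*$. This is impossible when $\|x^k\|\to\infty$. ∎

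### 2.1 Tools for Constructing Examples

For a nonempty compact convex set $U\subseteq\mathbb R^n$, let $\mathrm{FW}(h,U)$ denote the instance with $\mathsf A=-I$ and $f=\sigma_U$. In this instance, $D$ is the restriction of $h^*$ to $U$, and

$$u^k=s^k,\qquad x^k=\nabla h^*(s^k),\qquad g^k\in\operatorname*{argmin}_{w\in U}\langle x^k,w\rangle.$$

Its runs are preserved by invertible affine changes of the dual variable and by adding a constant to $h^*$.

We will prescribe a path and then find a prox-function that produces it. The following two lemmas provide that function.

**Lemma 2.3.** *If $h$ satisfies Assumption 2.1, then there is a regular function $h_0$ with $\operatorname{dom}h_0^*=\operatorname{dom}h^*$.*

*Proof.* See Appendix A. ∎

**Lemma 2.4.** *Let $h_0$ be regular. For $j\ge1$, let $\xi_j\in\mathbb R^n$ and $\ell_j(x):=\langle u_j,x\rangle-\eta_j$, where $u_j\to0$ and $\eta_j\to0$. Suppose that*

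*(i) $\ell_j(\xi_j)>\max\{0,h_0(\xi_j),\ell_i(\xi_j)\}$ whenever $i\ne j$;*

*(ii) $\liminf_{j\to\infty}\big(\ell_j(\xi_j)-\ell_i(\xi_j)\big)/(1+\|\xi_j\|)>0$ for each $i$;*

*(iii) for each $x$, at least one of $h_0(x),\ell_1(x),\ell_2(x),\dots$ is positive.*

*Then there is a regular $h$ with $\nabla h^*(u_j)=\xi_j$ and $h^*(u_j)=\eta_j$ for all $j$. If, in addition, $0\in\operatorname{dom}h_0^*$ and all $u_j\in\operatorname{int}\operatorname{dom}h_0^*$, then $h$ can be chosen with $\operatorname{dom}h^*=\operatorname{dom}h_0^*$.*

*Proof.* See Appendix B. ∎

## 3 The Exact Condition on the Conjugate Domain

**Theorem 3.1.** *Fix step-sizes satisfying Assumption 2.2. Let $K$ be the domain of the conjugate of some function satisfying Assumption 2.1.*

*(a) Suppose that $K$ contains none of its corners. Let $h$ satisfy Assumption 2.1 and $\operatorname{dom}h^*=K$. Then Algorithm 1 converges for all $f$, $\mathsf A$ and admissible $s^0$. If $\tau_k=2/(k+2)$, then $G_k=O(1/k)$, with a constant that depends on the run.*

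*(b) Suppose that $K$ contains one of its corners. Then there are a regular $h$ with $\operatorname{dom}h^*=K$, a triangle $U$ and an admissible $s^0$ such that Algorithm 1 jams on $\mathrm{FW}(h,U)$. In this run, each subgradient is unique and no trial point lies on $\operatorname{bd}K$.*

**Remark 3.1** (New cases of convergence). Part (a) applies to $h(x)=\sqrt{1+\|x\|^2}$, whose conjugate domain is the closed unit ball. It also applies to every separable $h=\sum_ih_i(x_i)$ satisfying Assumption 2.1 for which at most one of the intervals $\operatorname{dom}h_i^*$ is not open.

### 3.1 Convergence in the Absence of Corners

*Proof of Theorem 3.1(a).* The points $u^k,\hat u^k,v^k$ lie in the compact convex set $\mathcal U:=-\mathsf A^*(\operatorname{cl}\operatorname{dom}f^*)$. We first show that, for large $k$, both $u^k$ and $\hat u^k$ lie in a fixed compact convex set $W\subseteq\operatorname{int}K$.

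This is clear if $K=\mathbb R^n$. Otherwise let $d(u):=\operatorname{dist}(u,\mathbb R^n\setminus K)$, which is 1-Lipschitz, and concave on $K$. We claim that there are $\delta>0$ and $k_1$ such that

$$k\ge k_1\ \text{ and }\ d(u^k)\le\delta\quad\Longrightarrow\quad d(\hat u^k)\ge d(u^k).\tag{3.1}$$

If not, then along some subsequence we have $d(\hat u^k)<d(u^k)$, $u^k\to\bar u\in\operatorname{bd}K$ and $v^k\to\bar v$. Since $f^*\ge-f(0)$, monotonicity gives $h^*(u^k)\le D(s^0)+f(0)$. Hence $\bar u\in K$. By hypothesis, $K$ has a unique outer unit normal $\nu$ at $\bar u$. Lemma 2.1(c) gives $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to\nu$ along the subsequence.

The subgradient and Fenchel-Young inequalities yield

$$\langle g^k,\mathsf Ax^k\rangle\ge f(\mathsf Ax^k)-f(0)\ge\langle s^0,\mathsf Ax^k\rangle-f^*(s^0)-f(0).$$

Dividing by $\|x^k\|$ and using $u^0\in\operatorname{int}K$, we obtain

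$$\langle\nu,\bar v\rangle\le\langle\nu,u^0\rangle<\langle\nu,\bar u\rangle.$$

It follows that the segment $[\bar u,\bar v]$ meets $\operatorname{int}K$. Indeed, a hyperplane separating these two sets would support $K$ at $\bar u$. Its normal would be $\nu$, which would give $\langle\nu,\bar v\rangle\ge\langle\nu,\bar u\rangle$.

Thus there is $t\in(0,1]$ such that $w^k:=u^k+t(v^k-u^k)$ satisfies $d(w^k)>d(u^k)$ for all large $k$ in the subsequence. Once $\tau_k\le t$, we have $\hat u^k\in[u^k,w^k]$, and concavity gives $d(\hat u^k)\ge d(u^k)$. This contradiction proves (3.1).

Increase $k_1$ so that $\tau_{k_1}\operatorname{diam}\mathcal U\le\delta/2$. Then $d(u^{k+1})\ge\min\{d(u^k),\delta/2\}$ for $k\ge k_1$, so $r:=\inf_kd(u^k)>0$. We can take $W:=\{u\in\mathcal U:d(u)\ge r/2\}$.

The remaining argument is that of [1, Theorem 4.1]. For large $k$, the solvability test is passed, so $D(s^{k+1})\le D(\hat s^k)$. Smoothness of $h^*$ on $W$ and convexity of $f^*$ give a constant $C$ with

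$$\begin{aligned}D(\hat s^k)&\le D(s^k)+\tau_k\big(\langle x^k,v^k-u^k\rangle+f^*(g^k)-f^*(s^k)\big)+C\tau_k^2\\&=D(s^k)-\tau_k\big(P(x^k)+D(s^k)\big)+C\tau_k^2.\end{aligned}$$

Hence $0\le G_{k+1}\le(1-\tau_k)G_k+C\tau_k^2$ for large $k$. For each $\varepsilon>0$, we eventually have $G_{k+1}-\varepsilon\le(1-\tau_k)(G_k-\varepsilon)$. Since $\sum_k\tau_k=+\infty$, this gives $G_k\to0$. For $\tau_k=2/(k+2)$, the recursion implies $(k+1)(k+2)G_{k+1}\le k(k+1)G_k+4C$, and so $G_k=O(1/k)$. ∎

### 3.2 Jamming at a Corner

*Proof of Theorem 3.1(b).* After a translation, the corner is $0\in K$.

*Step 1: a planar section.* Let $T:=\bigcup_{\lambda>0}\lambda\operatorname{int}K$, which is an open convex cone. The open sets in this union increase with $\lambda$. Therefore

$$Z\subseteq T\text{ compact}\quad\Longrightarrow\quad\beta Z\subseteq\operatorname{int}K\ \text{ for all small }\beta>0.\tag{3.2}$$

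Take two linearly independent elements of $N_K(0)$. As linear functionals, both are negative on $T$. Choose a two-dimensional subspace $\Pi$ that meets $T$ and on which they remain independent. Then $T\cap\Pi$ is an open sector of angle less than $\pi$. Thus $\Pi$ has a basis $d_1,d_2$ with

$$T\cap\Pi=\{\lambda_1d_1+\lambda_2d_2:\lambda_1,\lambda_2>0\}.$$

Since $d_2\in\operatorname{bd}T$, some linear functional $\langle a_1,\cdot\rangle$ is positive on $T$ and vanishes at $d_2$. It is positive at $d_1+d_2$, so we can normalize it by $\langle a_1,d_1\rangle=1$. Define $a_2$ symmetrically. Both functionals are nonnegative on $\operatorname{cl}K$.

We write points of $\Pi$ in the basis $d_1,d_2$, and set

$$w^1:=(1,-2),\qquad w^2:=(-2,1),\qquad U:=\operatorname{conv}\{w^1,w^2,(\tfrac12,\tfrac12)\}.$$

The origin is in the relative interior of $U$.

*Step 2: the path.* Let $p=(\alpha,\beta)\in\operatorname{cl}K$, with $\beta>0$ small and $0\le\alpha\le\beta/4$. Put $p(\tau):=(1-\tau)p+\tau w^1$. Let $k(p)$ be the first index $k\ge0$ with $p(\tau_k)\in\operatorname{cl}K$. We claim that this index exists and that, uniformly in $\alpha$ as $\beta\to0$,

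$$(\tfrac12-o(1))\beta\le\tau_{k(p)}\le\tfrac12\beta.\tag{3.3}$$

The upper bound holds because the second coordinate of $p(\tau)$ is $(1-\tau)\beta-2\tau$. For the lower bound, fix $\varepsilon\in(0,1/8)$. If $\beta$ is small, Assumption 2.2 gives an index $k$ with $\tau_k/\beta\in[\frac12-2\varepsilon,\frac12-\varepsilon]$. Then $p(\tau_k)/\beta\in[\frac14,1]\times[\varepsilon,1]$, and (3.2) gives $p(\tau_k)\in\operatorname{int}K$. This proves (3.3).

Write $p(\tau_{k(p)})=(\beta',\alpha')$. By (3.3), for small $\beta$,

$$0.45\beta\le\tau_{k(p)}\le\beta'\le0.75\beta,\qquad\alpha'=o(\beta),\qquad\alpha'+\beta'\le\alpha+\beta-0.45\beta.\tag{3.4}$$

In particular $\alpha'\le\beta'/4$, so we can repeat the construction with the coordinates exchanged and $w^2$ in place of $w^1$.

Continuing in this way gives points $p^j\to0$, with smaller coordinate $\alpha_j$ and larger coordinate $\beta_j$, where $\alpha_j/\beta_j\to0$. The indices $k_j:=k(p^j)$ increase strictly, because $\tau_{k_{j+1}}\le0.375\beta_j<\tau_{k_j}$.

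For a fixed finite sequence of indices, $p^j$ is an invertible affine function of $p^0$. There are countably many such sequences, and $\Pi\cap\operatorname{bd}K$ has planar measure zero. The possible starting points contain an open subset of $\Pi$ by (3.2). Hence we can choose $p^0$ so that every $p^j$ lies in $\operatorname{int}K$.

*Step 3: values and slopes along the path.* For integers $m\ge1$, let

$$\rho_m:=2^{-m}\min\big(\{1\}\cup\{\alpha_j:\beta_j/\alpha_j\le m\}\big)>0.$$

The minimum is over a finite set. Define $\Psi(t):=\sum_{m\ge1}\min\{t,\rho_m\}$ for $t\ge0$. This function is continuous, concave and nondecreasing, with $\Psi(0)=0$. Its right derivative $\Psi'(t)$ is finite for $t>0$ and tends to $+\infty$ as $t\downarrow0$. Splitting the sum at $m=\beta_j/\alpha_j$ gives $\Psi(\alpha_j)\le\beta_j+\alpha_j\le2\beta_j$.

On $K$, define the strictly convex function

$$H(u):=\|u\|^2+5\langle a_1+a_2,u\rangle-\Psi\big(\min\{\langle a_1,u\rangle,\langle a_2,u\rangle\}\big).$$

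By (3.4), for large $j$,

$$H(p^{j+1})-H(p^j)\le\|p^{j+1}\|^2-2.25\beta_j+2\beta_j<0.\tag{3.5}$$

At $u\in\operatorname{int}K$, choose an index $l$ attaining the minimum in the definition of $H$. Then $H$ has the subgradient

$$\xi(u):=2u+5(a_1+a_2)-\Psi'(\langle a_l,u\rangle)\,a_l.\tag{3.6}$$

*Step 4: the prox-function.* Take a regular $h_0$ with $\operatorname{dom}h_0^*=K$ from Lemma 2.3. Let $\{u_j\}$ enumerate the points of the path together with those points $(d_1+d_2)/m$, $m\ge1$, that lie in $\operatorname{int}K$. Set $\eta_j:=H(u_j)$ and $\xi_j:=\xi(u_j)$. We verify the conditions of Lemma 2.4.

(i) Strict convexity gives $\ell_j(\xi_j)>\langle u,\xi_j\rangle-H(u)$ for $u\in K\setminus\{u_j\}$. Taking $u=u_i$ and $u=0$ gives two of the required inequalities. For the third, note that $\nabla h_0$ takes values in $K$, so $h_0$ is nonincreasing in the directions $-a_1$ and $-a_2$. By (3.6), $h_0(\xi_j)$ is bounded above. After subtracting a constant from $h_0$, we have $h_0(\xi_j)\le0$ for all $j$.

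(ii) We have $\ell_j(\xi_j)-\ell_i(\xi_j)=\langle\xi_j,u_j-u_i\rangle+\eta_i-\eta_j$. By (3.6), $\|\xi_j\|\to\infty$, and the lower limit in (ii) is at least $\min_l\langle a_l,u_i\rangle/\|a_l\|>0$.

(iii) For fixed $x$ and $u_j=(d_1+d_2)/m$, we have $m\ell_j(x)=m\Psi(1/m)+O(1)\to+\infty$.

We obtain a regular $h$ with $\operatorname{dom}h^*=K$, $h^*(p^j)=H(p^j)$ and $\nabla h^*(p^j)=\xi(p^j)$.

*Step 5: the run.* Start at $s^0:=p^J\in U$, with $J$ large. Suppose the method is at $p^j$, where $j\ge J$, and let $l$ index the smaller coordinate of $p^j$. The functional $\langle a_l,\cdot\rangle$ equals $1$ at $w^l$, and equals $-2$ and $1/2$ at the other vertices. By (3.6), $w^l$ is therefore the unique minimizer of $\langle\xi(p^j),\cdot\rangle$ over $U$.

The trial points before iteration $k_j$ lie outside $\operatorname{cl}K$ and are rejected. At iteration $k_j$, the trial point is $p^{j+1}$, and it is accepted by (3.5). Thus the method follows the path. Since $\|\xi(p^j)\|\to\infty$, it jams. ∎

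## 4 Necessity of Openness for Separable Prox-Functions

In Theorem 3.1(b), we were free to choose the prox-function. We now fix it in advance.

### 4.1 A Converse for Each Prox-Function

**Theorem 4.1.** *Fix step-sizes satisfying Assumption 2.2. Let $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ satisfy Assumption 2.1, and let $h(x):=\sum_{i=1}^n\phi(x_i)$ with $n\ge5$. Then Algorithm 1 converges for all $f$, $\mathsf A$ and admissible $s^0$ if and only if $\operatorname{dom}h^*$ is open.*

*If it is not open, then the method jams on $\mathrm{FW}(h,U)$ for some compact convex $U$ and some admissible $s^0$. In this run, each subgradient is unique and no trial point lies on $\operatorname{bd}\operatorname{dom}h^*$.*

In the construction, two blocks of two coordinates take turns being very close to the boundary. The large gradient in that block selects the next subgradient, regardless of its other entries. We can then choose those entries to control where the method lands. The fifth coordinate makes enough progress for each step to be accepted.

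*Proof.* The function $h$ satisfies Assumption 2.1, so the "if" part follows from Theorem 3.1(a).

Suppose that the interval $\operatorname{dom}\phi^*$ contains an endpoint. After an affine change of the dual variable and the addition of a constant, $\psi:=\phi^*$ has left endpoint $0$ and $\psi(0)=0$. As a closed convex function of one variable, $\psi$ is continuous at $0$. By Lemma 2.1, $\psi'$ is continuous on the interior of the domain, and $\psi'(t)\to-\infty$ as $t\downarrow0$. Fix $r\in(0,1/10]$ such that $\psi'$ exists and is at most $-10$ on $(0,2r]$.

It suffices to treat $n=5$. For larger $n$, we append coordinates equal to $r$ to all points of $U$.

*Step 1: the active iterations.* Choose $k_0$ so large that $t_0:=\tau_{k_0}$ satisfies

$$t_0\le r/2,\qquad Bt_0\le1/4,\qquad|\psi(t_0)|\le\min\{r,1/(2B)\}.$$

For $j\ge1$, let $k_j$ be the first $k>k_{j-1}$ with $\psi(\tau_k)-\psi(t_{j-1})\ge\tau_k$. Such an index exists since $\psi(t_{j-1})<0$. Put $t_j:=\tau_{k_j}$ and $t_j^+:=\tau_{k_j-1}$.

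By minimality, $\psi(t_j^+)-\psi(t_{j-1})<t_j^+$, and so $t_j^+>t_j$. Assumption 2.2 gives $t_j^+-t_j\le Bt_jt_j^+\le t_j/4$. Convexity and $\psi(0)=0$ give

$$\psi(t_j)-\psi(t_j^+)\le(t_j^+-t_j)\,|\psi(t_j)|/t_j\le t_j^+/2.$$

Combining these bounds, we get

$$t_j\le\psi(t_j)-\psi(t_{j-1})\le2t_j.\tag{4.1}$$

Summing the left inequality gives $\sum_{j\ge1}t_j\le r$. The right inequality and $\psi'\le-10$ give $t_{j-1}\le1.2t_j$.

*Step 2: the path and the set $U$.* For $b\in\mathbb R^2$, write $\Phi(b):=\psi(b_1)+\psi(b_2)$. Choose distinct points $\omega^j\in[0.9,1.1]^2\setminus\{e\}$ with $\|\omega^j\|^2=2$, such that $\omega^j\to e$ and $|\Phi(t_j\omega^j)-2\psi(t_j)|<t_{j+1}$. Then

$$\delta_j:=\min\Big\{1,\ \inf_{i\ne j}\tfrac12\|\omega^i-\omega^j\|^2\Big\}>0.$$

For large $\Lambda_j$, the intermediate value theorem gives $a^j\in(0,r)^2$ with $\nabla\Phi(a^j)=-\Lambda_j\omega^j$. Moreover $a^j\to0$ as $\Lambda_j\to\infty$. Set

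$$b^1:=t_0e,\qquad b^{j+1}:=(1-t_j)a^j+t_j\omega^j.$$

Take each $\Lambda_j$ so large that

$$\Lambda_j\delta_j>12\,|\psi'(t_{j-1}/2)|,\tag{4.2}$$

$$a^j\le\tfrac14t_je,\qquad a^j<\tfrac12(1-t_{j-1}/t_{j-1}^+)\,t_{j-2}\,e\ \text{ if }j\ge2,\tag{4.3}$$

$$|\Phi(a^j)|\le t_j,\qquad|\Phi(b^{j+1})-2\psi(t_j)|<t_{j+1}.\tag{4.4}$$

These conditions involve no $\Lambda_i$ with $i\ne j$. They imply $\frac12t_{j-1}e\le b^j\le\frac32t_{j-1}e$. Next define

$$q^j:=\frac{(1-t_j)b^j-a^{j+1}}{t_j},\qquad c_1:=r,\qquad c_{j+1}:=(1-t_j)c_j+t_j.$$

The bounds above give $q^j\in[0,2]^2$ and $c_j\in[r,2r]$. For odd $j$, put

$$p^j:=(a^j,b^j,c_j),\qquad w^j:=(\omega^j,-q^j,1).$$

For even $j$, exchange the first two blocks in both formulas. Then $p^{j+1}=(1-t_j)p^j+t_jw^j$ for all $j\ge1$. Let

$$U:=\operatorname{cl}\operatorname{conv}\{p^1,w^1,w^2,\dots\}\subseteq[-2,2]^5,\qquad s^0:=p^1.$$

*Step 3: the run.* Suppose the method is at $p^j$. We treat odd $j$, since the even case is the same with the blocks exchanged.

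The first block of $x:=\nabla h^*(p^j)$ is $-\Lambda_j\omega^j$. Its other three entries have absolute value at most $|\psi'(t_{j-1}/2)|$. Let $z\ne w^j$ be one of the generators of $U$, and let $z'$ be its first block. Either $z'=\omega^i$ for some $i\ne j$, or $z'\le re$. In both cases, $\langle\omega^j,\omega^j-z'\rangle\ge\delta_j$. By (4.2),

$$\langle x,z-w^j\rangle\ge\Lambda_j\delta_j-12\,|\psi'(t_{j-1}/2)|>0.$$

This bound is uniform in $z$, so $w^j$ is the unique minimizer of $\langle x,\cdot\rangle$ over $U$.

For $k<k_j$ we have $\tau_k\ge t_j^+$. The second block of the trial point is then

$$\frac{\tau_k}{t_j}\Big(a^{j+1}-\Big(1-\frac{t_j}{\tau_k}\Big)b^j\Big)<0,$$

by (4.3) with index $j+1$. So these iterations are idle. At iteration $k_j$, the trial point is $p^{j+1}$. By (4.1), (4.4) and $\Phi(a^{j+1})\le0$,

$$\Phi(b^{j+1})-\Phi(b^j)\le6t_j,\qquad\Phi(a^{j+1})-\Phi(a^j)\le t_j.$$

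Also $\psi(c_{j+1})-\psi(c_j)\le-10t_j(1-c_j)\le-8t_j$. Hence $D(p^{j+1})\le D(p^j)-t_j$, and the step is accepted.

The method therefore follows the path. Since $a^j\to0$ and $\psi'(t)\to-\infty$ as $t\downarrow0$, it jams. ∎

**Remark 4.1** (The two remaining examples of [1]). Theorem 4.1 applies to $\sum_ie^{x_i}$ and to $\sum_ix_i^{-p}$ with $p>0$. Their conjugate domains are $\mathbb R^n_+$ and $-\mathbb R^n_+$, respectively. For $n\ge5$, no improved analysis can extend [1, Theorem 4.1] to either function.

### 4.2 Failure From an Open Set of Starting Points

The preceding construction fixes one trajectory with great precision. We now show that (1.2) needs no such tuning. Let

$$\Omega:=\{(\alpha,\beta,\gamma)>0:\ \alpha<\beta^2,\ \ \beta<10^{-6},\ \ \gamma+4\sqrt\beta<1/25\}.$$

**Proposition 4.1.** *Apply Algorithm 1 to (1.2) with $\tau_k=2/(k+2)$. Every $s^0\in\Omega$ is admissible, and the run from $s^0$ jams and satisfies (1.3). For almost every $s^0\in\Omega$, no trial point lies on $\operatorname{bd}\operatorname{dom}h^*$.*

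*Proof.* Here $h^*(s)=\sum_i\psi(s_i)$ with $\psi(t)=t\ln t-t$. For $s\in\Omega$, we have $\langle s,z\rangle\le f(z)$ for all $z$, because

$$s_1z_1+s_2z_2=\tfrac12(s_1+s_2)(z_1+z_2)+\tfrac12(s_1-s_2)(z_1-z_2).$$

Thus $s$ is admissible.

Suppose the current point is $s=(\alpha,\beta,\gamma)\in\Omega$, and put $\varepsilon:=\sqrt\beta<10^{-3}$. The point $z=\mathsf Ax$ has entries $\ln(1/s_i)$, so $z_1>2z_2>0$ and $z_3>0$. Near this point, $f(z)=z_1-z_2+2e^{-z_2/2}+z_3$. Hence the subgradient is unique, and

$$g=(1,-1-\varepsilon,1),\qquad f^*(g)=-\varepsilon(z_2+2)<0.$$

The second coordinate of the trial point is $\beta(1-\tau_k/\theta(\beta))$, where $\theta(\beta):=\beta/(1+\sqrt\beta+\beta)$. Let $t$ be the first step-size below $\theta(\beta)$. All earlier trial points are rejected, and $0<1/t-1/\theta(\beta)\le1/2$.

Write the trial point for $t$ as $(\beta',\alpha',\gamma')$. We have $1+\varepsilon<\beta/t\le1+2\varepsilon$ and $t\le\beta'\le t+\beta^2$. It follows that

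$$(1-2\varepsilon)\beta\le t\le\beta'\le(1-\varepsilon/2)\beta,\qquad0<\alpha'\le\beta t/2<(\beta')^2.\tag{4.5}$$

Also $\gamma'\le\gamma+\beta$ and $4\sqrt{\beta'}\le4\sqrt\beta-\beta$. Therefore $(\alpha',\beta',\gamma')\in\Omega$.

To see that the trial point is accepted, use convexity, $\psi(\alpha')\le0$ and $f^*\ge-f(0)=-2$:

$$\begin{aligned}\psi(\beta')+\psi(\alpha')-\psi(\beta)-\psi(\alpha)&\le2\varepsilon\beta\ln(2/\beta)+|\psi(\beta^2)|<t/2,\\ \psi(\gamma')-\psi(\gamma)&\le t(1-\gamma)\ln\gamma'<-3t,\\ f^*((1-t)s+tg)-f^*(s)&\le t\,(f^*(g)-f^*(s))\le2t.\end{aligned}$$

The sum is negative. Moreover $\beta'\le t(1+2\beta)<t(1+\sqrt{\beta'})$, so $\theta(\beta')<t$. Thus the first step-size below $\theta(\beta')$ occurs at a later iteration, and the argument repeats with the first two coordinates exchanged. By (4.5), $\beta$ tends to $0$, so the run jams. Lemma 2.2 gives $P(x^k)\to+\infty$.

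For every iterate, $h^*(s^k)>-0.17$ and $f^*(s^k)\ge-f(2,2,0)=-1$. On the other hand, $f(z)\ge(z_1+z_2)/4+z_3$ gives $P_*\ge1+(1+\ln4)/2>2.19$. Hence $D(s^k)-D_*=D(s^k)+P_*>1$.

Finally, a trial point lies on the boundary only if $\theta(\beta)=\tau_k$ for some $k$. This restricts $\beta$ to a countable set. For each of the countably many values of $t$, the map $(\alpha,\beta)\mapsto(\alpha',\beta')$ is smooth with nonsingular Jacobian on $t<\beta<10^{-6}$. Preimages of null sets under these maps are null, which proves the last claim. ∎

## 5 Replacing the Acceptance Test With Exact Line Search

Algorithm 1 accepts any decrease of $D$. One might hope to prevent jamming by taking the largest possible decrease instead:

$$s^{k+1}\in\operatorname{argmin}\{D(y):y\in[s^k,g^k]\}.\tag{5.1}$$

**Theorem 5.1.** *There are a regular function $h$ on $\mathbb R^3$, a tetrahedron $U$ and an admissible $s^0$ such that Algorithm 1, with Steps 2 and 3 replaced by (5.1), is well-defined and jams on $\mathrm{FW}(h,U)$. All subgradients and line-search solutions in this run are unique.*

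*Proof.* We construct a spiral whose segments are exposed edges of its convex hull. Indices of coordinate vectors are read modulo 3. Let

$$w^j:=e_{j+1}-2e_j,\qquad U:=\operatorname{conv}\{w^1,w^2,w^3,e/2\}.$$

Since $w^1+w^2+w^3=-e$, we have $0\in\operatorname{int}U$.

*Step 1: the spiral.* For $j\ge6$, put $t_j:=2^{-j}$ and

$$z^j:=\big(t_j-\tfrac{31}2t_j^2\big)e_j+4t_j^2e_{j+1}+t_j^2e_{j+2}>0,$$

$$m_j:=1-\langle e,z^j\rangle\in(0,1),\qquad p^j:=z^j/m_j.$$

Direct calculation gives $z^{j+1}=z^j+\delta_jw^j$ and $m_{j+1}=m_j+\delta_j$, where $\delta_j:=\frac12t_j-\frac{63}8t_j^2>0$. Hence

$$p^{j+1}=\frac{m_jp^j+\delta_jw^j}{m_j+\delta_j}$$

lies strictly between $p^j$ and $w^j$. Also $p^j\to0$.

*Step 2: supporting planes.* Fix $j\ge7$ and write $t:=t_j$. Define

$$c^j:=e_{j+2}-2t(e_j+2e_{j+1}),\qquad\kappa_j:=t^2-15t^3\ge t^2/2,\qquad\varphi_j(z):=\langle c^j,z\rangle+\kappa_j.$$

Note that $\langle c^j,w^j\rangle=0$. For $i\ge6$ with $i\equiv j\pmod3$, we have

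$$\varphi_j(z^i)=\varphi_j(z^{i+1})=(t_i-t)^2+15t(t_i^2-t^2).$$

This vanishes for $i=j$. Otherwise it is at least $\frac{49}{64}t^2-15t^3\ge t^2/2$. For $i\equiv j+2\pmod3$, we have

$$\varphi_j(z^i)=t_i-\tfrac{31}2t_i^2-12tt_i^2+\kappa_j\ge t^2/2.$$

Set $\nu^j:=c^j+\kappa_je=e_{j+2}+O(t_j)$. Then $\langle\nu^j,p^i\rangle+\kappa_j=\varphi_j(z^i)/m_i$. Therefore

$$\begin{gathered}\langle\nu^j,p^j\rangle=\langle\nu^j,p^{j+1}\rangle=-\kappa_j,\\ \langle\nu^j,p^i-p^{j+1}\rangle\ge t_j^2/2\qquad\text{for }i\ge7,\ i\notin\{j,j+1\}.\end{gathered}\tag{5.2}$$

*Step 3: the prox-function.* Fix a large $J$. For the indices $j\ge J$, apply Lemma 2.4 to

$$u_{j+1}:=p^{j+1},\qquad\eta_{j+1}:=t_{j+1},\qquad\xi_{j+1}:=-t_j^{-3}\nu^j,\qquad h_0(x):=\sum_{l=1}^3\exp\langle e+e_l,x\rangle.$$

The function $h_0$ is regular and positive, so (iii) holds. Next,

$$\ell_{j+1}(\xi_{j+1})-\ell_i(\xi_{j+1})=t_j^{-3}\langle\nu^j,p^i-p^{j+1}\rangle+t_i-t_{j+1},$$

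which is positive for $i\ne j+1$ by (5.2). Since $\langle e+e_l,\nu^j\rangle>0$ for large $j$, we also have

$$\ell_{j+1}(\xi_{j+1})=t_j^{-3}\kappa_j-t_{j+1}>3\ge h_0(\xi_{j+1}).$$

This proves (i). The lower limit in (ii) is the smallest entry of $p^i$, which is positive. We obtain a regular $h$ with $\nabla h^*(p^{j+1})=-t_j^{-3}\nu^j$ for $j\ge J$.

*Step 4: the run.* Start at $p^{J+1}\in U$. At $p^j$, the subgradient maximizes $\langle\nu^{j-1},\cdot\rangle$ over $U$. Since $\nu^{j-1}=e_{j+1}+O(t_j)$, the unique maximizer is $w^j$.

By (5.2), $\nabla h^*(p^{j+1})$ is orthogonal to the segment $[p^j,w^j]$. Thus $p^{j+1}$ solves (5.1). It is the only solution, because $\nabla^2h^*(p^{j+1})$ is positive definite. The method follows the spiral, and $\|\nabla h^*(p^j)\|\to\infty$. ∎

## 6 Related Work

We discuss two lines of work. Both concern the Frank-Wolfe (FW) method, which is dual to DA [3, 4].

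### 6.1 Objectives whose gradients blow up

On $\mathrm{FW}(h,U)$, Algorithm 1 with $\tau_k=2/(k+2)$ agrees with the monotonic FW method of Carderera, Besançon and Pokutta [6], apart from its treatment of ties and boundary trial points. Neither occurs in the runs of Theorems 3.1(b) and 4.1. The $O(1/k)$ guarantee in [6] assumes generalized self-concordance, whose definition includes an open domain. The analyses of adaptive step-sizes in [7, 8] also work with open domains.

The closest result to ours is [1, Theorem 4.1], which drops self-concordance and keeps openness. Theorem 3.1(a) extends its rate to a larger class, though without explicit constants. Theorems 3.1(b) and 4.1 supply the converses.

Krishnan, Lacoste-Julien and Sontag [9] treat entropy-like objectives that stay finite on the boundary. They modify FW by contracting the feasible polytope.

### 6.2 Counterexamples and lower bounds

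Convergence of a descent method to a non-optimal point through zigzagging goes back to Wolfe [10]. For FW, the examples of Nesterov [11] and of H. Zhao and Gordon [12] rely on non-differentiability inside the domain of the objective. In Theorems 3.1(b) and 5.1, the objective $h^*$ is $C^\infty$ with positive definite Hessian throughout the interior of its domain, and this interior contains every iterate and the minimizer.

Bolte, Combettes and Pauwels [13] show that FW iterates can fail to converge for smooth objectives, although the objective values converge to the optimum. The strategy of choosing a path first and interpolating a convex function afterwards comes from that work and from Bolte and Pauwels [14]. Our Lemma 2.4 interpolates on the conjugate side. This allows unbounded gradients and gives control of the domain. Its proof uses smooth maxima, as in Azagra [15].

Recent lower bounds for FW and for linear-oracle methods [16, 17] concern the speed of convergence for globally smooth objectives. In our examples, the optimality gap does not tend to zero.

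## 7 Concluding Remarks: a Perspective From Frank-Wolfe

An infinite slope at the boundary of the domain keeps the minimizer in the interior. Our results show that it need not keep a monotone FW method away from the boundary. For instance, Theorem 4.1 with $\phi=\exp$ gives a compact convex subset of $\mathbb R^5$ on which monotonic FW fails to minimize $\sum_i(u_i\ln u_i-u_i)$. By Theorem 3.1, an infinite slope suffices at smooth boundary points, while a general guarantee requires an infinite *value* at the corners.

These negative results concern Algorithm 1 and its line-search variant. They are not lower bounds for all first-order methods, and each uses a dual feasible set that extends beyond the closure of $\operatorname{dom}h^*$.

We leave two questions open. The first is whether Theorem 4.1 holds for every $\phi$ when $2\le n\le4$; it is false for $n=1$ by Theorem 3.1(a). The second is to find an explicit constant in Theorem 3.1(a).

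## Appendix A: Proof of Lemma 2.3

Let $h_1(x):=\min_z\{h(z)+\frac12\|x-z\|^2\}$. This function is finite, and $h_1^*=h^*+\frac12\|\cdot\|^2$ has the same domain as $h^*$.

Let $S$ be compact and convex. The proximal map of $h$ is continuous, so the convex hull $S'$ of the image of $S$ is a compact subset of $\operatorname{dom}h$. The function $h(z)+\frac12\|x-z\|^2$ is jointly strongly convex on $S\times S'$. Minimizing over $z\in S'$ shows that $h_1$ is strongly convex on $S$.

Let $h_0$ be the convolution of $h_1$ with an even $C^\infty$ probability density of compact support. Then $h_0$ is $C^\infty$ and strongly convex on every ball, so it is regular. Jensen's inequality and the bound $h_1(x+d)\le\frac12h_1(2x)+\frac12h_1(2d)$ give a constant $C$ with

$$h_1(x)\le h_0(x)\le\tfrac12h_1(2x)+C.$$

Taking conjugates yields $\frac12h_1^*-C\le h_0^*\le h_1^*$. Hence the domains agree. ∎

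## Appendix B: Proof of Lemma 2.4

*Smooth maxima.* Fix an even convex $C^\infty$ function $\vartheta$ with $\vartheta(t)=|t|$ for $|t|\ge1$. Define

$$M_\varepsilon(a,b):=\tfrac12\big(a+b+\varepsilon\,\vartheta((a-b)/\varepsilon)\big).$$

Then $M_\varepsilon(a,b)=\max\{a,b\}$ when $|a-b|\ge\varepsilon$, and in all cases

$$\max\{a,b\}\le M_\varepsilon(a,b)\le\max\{a,b+2\varepsilon\}.$$

Applying $M_\varepsilon$ to two regular functions gives a regular function. Indeed, the resulting Hessian is a convex combination of the two Hessians plus a positive semidefinite term.

*The pieces.* For fixed $j$, we have $\ell_i(\xi_j)\to0$ as $i\to\infty$. So (i) gives

$$\mu_j:=\ell_j(\xi_j)-\max\Big\{h_0(\xi_j),\ \sup_{i\ne j}\ell_i(\xi_j)\Big\}>0.$$

By (i) and (ii), we can choose $\varepsilon_i\in(0,\mu_i/2)$ so small that $\varepsilon_i(2+\|\xi_i\|)\le1/i$ and

$$\varepsilon_i(2+\|\xi_j-\xi_i\|)\le\tfrac12\big(\ell_j(\xi_j)-\ell_i(\xi_j)\big)\qquad\text{for all }j\ne i.$$

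The functions

$$q_i(x):=\ell_i(x)+\varepsilon_i\Big(\sqrt{1+\|x-\xi_i\|^2}-1\Big)$$

are regular and satisfy

$$\max\{h_0(\xi_j),\ q_i(\xi_j)+2\varepsilon_i\}<q_j(\xi_j)-\varepsilon_j\qquad\text{for }i\ne j.\tag{B.1}$$

*Gluing.* Define $h_i:=M_{\varepsilon_i}(h_{i-1},q_i)$ for $i\ge1$. By induction,

$$\max\{h_0,q_1,\dots,q_i\}\le h_i\le\max\{h_0,q_1+2\varepsilon_1,\dots,q_i+2\varepsilon_i\}.\tag{B.2}$$

Fix a compact set. By (iii) and compactness, the left side of (B.2) exceeds a fixed positive constant on this set for all large $i$. Meanwhile $q_i+\varepsilon_i\to0$ uniformly on the set. Thus $h_i=h_{i-1}$ there for all large $i$, and $h:=\lim_ih_i$ is regular.

By (B.1) and (B.2), $h_j=q_j$ near $\xi_j$. By (B.1), each later step leaves the function unchanged in a neighborhood of $\xi_j$. Only finitely many steps affect a fixed ball, so $h=q_j$ near $\xi_j$. Hence $\nabla h(\xi_j)=u_j$ and $h(\xi_j)=\ell_j(\xi_j)$. Equivalently, $\nabla h^*(u_j)=\xi_j$ and $h^*(u_j)=\eta_j$.

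*The domain.* Under the additional hypotheses, let $K:=\operatorname{dom}h_0^*$. Choose each $\varepsilon_i$ so that, in addition, the closed ball of radius $\varepsilon_i$ around $u_i$ lies in $K$. The union of these balls with $\{0\}$ is compact. Its convex hull $C$ is therefore a compact subset of $K$. By (B.2), there is a constant $c$ with

$$h_0\le h\le\max\{h_0,\sigma_C+c\}.$$

For two finite convex functions, the conjugate of their maximum is the convex hull of their conjugates, with no closure needed [5, Theorem 16.5]. So the conjugate of the right side has domain $\operatorname{conv}(K\cup C)=K$. It follows that $\operatorname{dom}h^*=K$. ∎

## References

[1] R. Zhao, "Dual averaging with non-strongly-convex prox-functions: New analysis and algorithm," arXiv:2504.03613, 2025.

[2] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

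[3] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, vol. 25, 2015.

[4] P. Grigas, *Methods for Convex Optimization and Statistical Learning*. PhD thesis, MIT, 2016.

[5] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[6] A. Carderera, M. Besançon, and S. Pokutta, "Scalable Frank-Wolfe on generalized self-concordant functions via simple steps," arXiv:2105.13913, 2021.

[7] P. Dvurechensky, K. Safin, S. Shtern, and M. Staudigl, "Generalized self-concordant analysis of Frank-Wolfe algorithms," *Math. Program.*, vol. 198, 2023.

[8] R. Zhao and R. M. Freund, "Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier," *Math. Program.*, vol. 199, 2023.

[9] R. G. Krishnan, S. Lacoste-Julien, and D. Sontag, "Barrier Frank-Wolfe for marginal inference," in *Proc. NIPS*, 2015.

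[10] P. Wolfe, "On the convergence of gradient methods under constraint," *IBM J. Res. Dev.*, vol. 16, 1972.

[11] Y. Nesterov, "Complexity bounds for primal-dual methods minimizing the model of objective function," *Math. Program.*, vol. 171, 2018.

[12] H. Zhao and G. Gordon, "Frank-Wolfe optimization for symmetric-NMF under simplicial constraint," arXiv:1706.06348, 2017.

[13] J. Bolte, C. W. Combettes, and E. Pauwels, "The iterates of the Frank-Wolfe algorithm may not converge," arXiv:2202.08711, 2022.

[14] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, 2022.

[15] D. Azagra, "Global and fine approximation of convex functions," *Proc. London Math. Soc.*, vol. 107, 2013.

[16] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta, "Lower bounds for Frank-Wolfe on strongly convex sets," arXiv:2602.04378, 2026.

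[17] B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608, 2026.
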